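# Model-free Multivariate Change Point Detection under Temporal Dependence: the Sharp Mixing Condition

Claude

*Autonomous unpublished manuscript*

Xing, Shang, Miao and Du showed that their CUSUM penalized likelihood ratio (CPLR) statistic is asymptotically normal for independent observations. To approach independence, they downsample their EEG data twentyfold. This paper finds the exact rate at which dependence must decay for the test to remain valid without any correction.

If pairs of observations have bounded densities, the necessary and sufficient rate of absolute regularity is $o(k^{-2})$. For pair densities in $L^p$, $p>2$, the critical exponent is $2(p-1)/(p-2)$. When the decay is faster than critical, the level and local power are those of independent data, even without stationarity. We also reduce their diverging localization bound to $O_P(1)$. The procedures and theorems come first, followed by the lemmas, the proofs of the theorems, and the proofs of the lemmas.

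## 1 Algorithms

Let $X_1,\dots,X_n$ take values in $\mathcal X=[0,1]^d$. Fix an integer $m>d/2$. On $\mathcal H=H^m(\mathcal X)$ put
$$J(u,v)=\sum_{|\nu|=m}\binom m\nu\int\partial^\nu u\,\partial^\nu v,\qquad J(u)=J(u,u).$$
The smoothing parameter is $\lambda=h^{2m}$. The effective dimension is $D=D_n=h^{-d}$, which Xing et al. denote by $h^{-1}$. For an index interval $I$, let $\widehat\eta_I$ minimize
$$\ell_I(\eta)=\sum_{i\in I}\Big\{-\eta(X_i)+\int e^\eta+\frac\lambda2J(\eta)\Big\}.$$
With the sign chosen to make the ratio nonnegative, define
$$\mathcal L(\tau)=\min\ell_{[1,\tau]}+\min\ell_{(\tau,n]},\qquad PLR^\tau=\min\ell_{[1,n]}-\mathcal L(\tau).$$
The split $\tau$ ranges over the $N=n-2n_0+1$ integers in $[n_0,n-n_0]$. Throughout,
$$n_0\le n/2,\qquad D\to\infty,\qquad D=o(n_0^{2/3}).\tag{1}$$

Let $c_i^\tau=\sqrt{(n-\tau)/\tau}$ for $i\le\tau$ and $c_i^\tau=-\sqrt{\tau/(n-\tau)}$ for $i>\tau$. Put
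$$w=N^{-1}\sum_\tau c^\tau(c^\tau)^\top,\qquad \omega=\|w\|_F/n.$$
Then $\operatorname{tr}w=n$ and $\omega\le1$. Also $\omega$ is bounded away from zero, because $c^\tau\cdot c^{\tau'}\ge n/3$ for $\tau,\tau'\in[n/4,3n/4]$.

For a positive weight $g$, the *kernel for $g$* is the reproducing kernel of $\mathcal H$ under
$$\langle u,v\rangle=\int uvg+\lambda J(u,v).$$
We write $\|\cdot\|$ for this norm and $\|\cdot\|_r$ for Lebesgue norms.

**Algorithm 1** (Detection).

1. Compute $CPLR=\sum_\tau PLR^\tau$.
2. With $\widehat K$ the kernel for $\widehat g=\exp\widehat\eta_{[1,n]}$, compute
$$\widehat\mu=\frac1n\sum_i\widehat K(X_i,X_i),\qquad\widehat\sigma^2=2\omega^2\iint\widehat K^2\,\widehat g\otimes\widehat g .$$
3. Reject if $T_n=(2\,CPLR/N-\widehat\mu)/\widehat\sigma$ exceeds $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Algorithm 2** (Localization). Return a minimizer $\widehat\tau$ of $\mathcal L(\tau)$ over $[n_0,n-n_0]$.

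These are the procedures of Xing et al., with the standardization written in plug-in form. No long-run variance is estimated. If some $\widehat\eta_I$ does not exist, the outputs are defined arbitrarily. Under Theorems 1 and 3 this has vanishing probability.

## 2 Temporal Dependence and Main Results

The law of the sample may depend on $n$ and need not be stationary. Let $f_i$ and $f_{ij}$ be the densities of $X_i$ and $(X_i,X_j)$, and put $\delta_{ij}=f_{ij}-f_i\otimes f_j$ for $i\ne j$. Let $\beta(k)$ be the maximum over $j$ of the total variation distance between the law of $((X_i)_{i\le j},(X_i)_{i\ge j+k})$ and the product of its two marginals.

Fix $p\in(2,\infty]$, $B>0$ and a positive nonincreasing sequence $(b_k)$. We consider laws satisfying
$$\|\delta_{ij}\|_p\le B\quad(i\ne j),\qquad\beta(k)\le b_k\quad(k\ge1),\tag{2}$$
and set
$$a=\frac{2(p-1)}{p-2},\qquad\text{with }a=2\text{ if }p=\infty.$$

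Let $f$ be a positive continuous density. The null hypothesis $H_0$ is that $f_i=f$ for all $i$. It is a special case of
$$\max_i\|f_i-f\|_\infty\to0,\qquad\sum_i\|f_i-f\|_2^2=O(\sqrt D).\tag{3}$$
Let $\eta_\lambda$ minimize $-\int f\eta+\int e^\eta+\lambda J(\eta)/2$, and let $K$ be the kernel for $g=e^{\eta_\lambda}$. Put $s^2=\iint K^2f\otimes f$, $\sigma^2=2\omega^2s^2$, and
$$\theta_n^{\rm sig}=\frac1{n\sigma}\sum_{i,j}w_{ij}\iint K\,(f_i-f)\otimes(f_j-f),\qquad
\theta_n^{\rm dep}=\frac1{n\sigma}\sum_{i\ne j}w_{ij}\iint K\,\delta_{ij}.$$

**Theorem 1.** *Assume (1)–(3) and $b_k=O(k^{-a})$. Then*
$$T_n-\theta_n^{\rm sig}-\theta_n^{\rm dep}\xrightarrow{d}N(0,1).$$
*If $b_k=o(k^{-a})$, then $\theta_n^{\rm dep}\to0$, so that $T_n\xrightarrow{d}N(0,1)$ under $H_0$.*

**Theorem 2.** *Assume (1) and that $D_{n+1}/D_n$ is bounded. Fix $\alpha\in(0,1)$, and consider the laws satisfying (2) and $H_0$.*

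*(a) $P(T_n>z_\alpha)\to\alpha$ uniformly over these laws if and only if $b_k=o(k^{-a})$.*

*(b) For $p<\infty$, $P(T_n>z_\alpha)\to\alpha$ for every fixed strictly stationary process in the class if and only if $b_k=O(k^{-a})$. For $p=\infty$, this holds if and only if $b_k=o(k^{-2})$.*

*(c) If $k^ab_k$ is unbounded, some strictly stationary process in the class has $\limsup_nP(T_n>z_\alpha)=1$.*

**Theorem 3.** *Assume (1), (2) and $b_k=O(k^{-a})$. Let $f_i=f_-$ for $i\le\tau_0$ and $f_i=f_+$ for $i>\tau_0$, where $f_-\ne f_+$ are fixed positive continuous densities. If $\tau_0\in[n_0,n-n_0]$ and $\tau_0/n\to\vartheta\in(0,1)$, then $\widehat\tau-\tau_0=O_P(1)$.*

The threshold does not depend on $d$, $m$ or $\lambda$. Finite $p$ is needed for standard examples. Let $X_i=\Phi(G_i)$, where $G$ is a standardized stationary Gaussian ARMA process with autocorrelations $\rho_k$. Mixing is geometric [Mokkadem, 1988]. The pair densities are generally unbounded, but they are bounded in $L^p$ for $p<1+1/\max_{k\ge1}|\rho_k|$. Every such process is therefore covered.

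Since $\theta_n^{\rm sig}$ involves only marginals, dependence with $b_k=o(k^{-a})$ costs no local power. For example, take $n_0\asymp n$ and $h=n^{-2/(4m+d)}$, which satisfies (1). Suppose the density changes by $\chi_n$ at $\tau_0\sim\vartheta n$, with $J(\chi_n)\le1$ and $\|\chi_n\|_2=Mh^m$ for a fixed $M\ge1$. Then (3) holds, and
$$\theta_n^{\rm sig}\gtrsim nD^{-1/2}\|\chi_n\|_2^4/\|\chi_n\|^2\gtrsim M^2.$$
The separation $n^{-2m/(4m+d)}$ is the classical minimax testing rate for independent data [Ingster, 1987].

### 2.1 Earlier work

The proof of Theorem 1 in the supplement of Xing et al. uses independence, $D^5=o(n_0)$, a log density in $\mathcal H$, and an upper bound on the smoothing bias. Theorem 1 above needs none of these. Their localization bound is $O_P(D+n\lambda)$.

It has long been known that smoothing can hide weak dependence. Normal limits for integrated squared errors and related degenerate U-statistics under mixing were obtained by Takahata and Yoshihara [1987], Fan and Li [1999], Gao and Hong [2007] and Kim et al. [2011]. These are sufficient conditions for quadratic statistics, and we know of no necessary and sufficient rate even for such statistics. The exponent $2(p-1)/(p-2)$ occurs in a sufficient condition of Bosq [1998] for the pointwise risk of kernel density estimators. Lemma 3(b) is that covariance calculation. What is new here is that this exponent governs the whole limit law of the nonlinear statistic, including the boundary case, and that it is necessary.

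Among recent change point methods, Wang et al. [2026] estimate a dependence correction for high-dimensional means, and Ghoshal and Shao [2026] construct a resampling-free kernel test. Madrid Padilla et al. [2023] obtain $O_P(1)$ localization for a different estimator, under geometric strong mixing and bounded pair densities. The exponent $2/3$ in (1) is that of Portnoy [1988] for independent exponential family data.

Our necessity statements concern the CPLR test and absolute regularity. They do not address modified tests or strong mixing.

## 3 Additional Lemmas

In Lemmas 1–4, $K$ is the kernel for any weight $g$ with values in a fixed compact subset of $(0,\infty)$, and $K_x=K(x,\cdot)$. Positive constants $c,C$ may change from line to line.

**Lemma 1.** *For $h\le1$,*
$$|K(x,y)|\le CDe^{-c|x-y|/h},\qquad|K(x,y)-K(x',y)|\le CD(|x-x'|/h)^{1/2}.$$
*There is $c_*>0$ such that $K(x,y)\ge cD$ whenever $|x-y|\le c_*h$. In particular $\sup_x\|K_x\|_1\le C$ and $\iint K^2\asymp D$.*

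Hence $\mathcal G\phi=\int K_y\,g(y)\phi(y)\,dy$ defines an operator bounded on every $L^r$, uniformly in $h$ and $r$. It satisfies $\langle\mathcal G\phi,v\rangle=\int g\phi v$ and $\|\mathcal G\phi\|\le C\|\phi\|_2$. For $u\in\mathcal H$ define
$$\Psi(u)=\sup_{v\in\mathcal H}\Big\{\langle u,v\rangle-\tfrac12\|v\|^2-\int g\,(e^v-1-v-v^2/2)\Big\}.$$

**Lemma 2.** *If $\|u\|_\infty$ is below a small constant, the supremum is attained at a unique $v$. For $1\le r\le\infty$,*
$$\|v\|_r\le2\|u\|_r,\qquad\|v-u\|_r\le C\|u\|_{2r}^2,\qquad\Big|\Psi(u)-\tfrac12\|u\|^2+\tfrac16\int gu^3\Big|\le C\|u\|_4^4.$$
*Moreover, $\eta_\lambda$ exists for small $h$, and $\|\eta_\lambda-\log f\|_\infty\to0$ uniformly over sup-norm compact sets of positive continuous densities $f$.*

From now on in this section, assume (1), (2), $b_k=O(k^{-a})$, $\max_i\|f_i\|_\infty\le C$, and that $g$ is nonrandom. Put
$$\xi_i=K_{X_i}-EK_{X_i},\quad S_I=\sum_{i\in I}\xi_i,\quad V_{ij}=E\,\xi_i\otimes\xi_j,\quad\Lambda(x)=\sum_{k\ge1}\min(x^{1/p},xb_k).$$

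**Lemma 3.**

*(a) $\sum_{j\ne i}|E\langle\xi_i,\xi_j\rangle|\le C\Lambda(D)$ for each $i$. Here $\Lambda(x)=O(\sqrt x)$, and $\Lambda(x)=o(\sqrt x)$ if $b_k=o(k^{-a})$.*

*(b) $\sup_xES_I(x)^2\le C|I|D$ for every index set $I$.*

*(c) $\|V_{ii}\|_{\rm op}\le C$, $\|V_{ii}\|_{\rm HS}\le C\sqrt D$, and $\sum_{j\ne i}\|V_{ij}\|_{\rm HS}\le C\log D$.*

*(d) For an interval $I$ of length at most $l$,*
$$\sum_{i,j,i',j'\in I}|E\langle\xi_i,\xi_j\rangle\langle\xi_{i'},\xi_{j'}\rangle|\le Cl^2D^2.$$

*(e) If also $l\ge\sqrt D$, then $E\int(\sum_{i\in I}|\xi_i|)^3\le Cl^3D$.*

We use the coupling of Berbee [1979] in the following form. If $M$ index intervals are separated by gaps of length at least $q$, their observations can be coupled to $M$ independent vectors with the same individual laws. All of them agree with the originals outside an event of probability at most $M\beta(q)$.

Let $\mathcal I$ consist of the intervals $[1,t]$ and $(n-t,n]$ with $n_0\le t\le n$. Put $\kappa_n=(D^{3/2}/n_0)^{1/8}$, which tends to zero. For $I\in\mathcal I$ of length $t$, let $t'=2^jn_0$ be the least number of this form with $t'\ge t$, and let $q=\lceil\kappa_n\sqrt{t'}D^{-1/4}\rceil$. For large $n$,
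$$q\ge\kappa_n^{-3}\sqrt D,\qquad qD\le q^2\sqrt D\le8\kappa_n^2t,\qquad t'/q^3\le\kappa_n2^{-j/2}.\tag{4}$$

Starting at the relevant end of the sample, cut $\min(t',n)$ indices into blocks of length $q$, the last possibly shorter. Color the blocks cyclically with four colors. Deleting any one color leaves $O(t/q)$ intervals of length at most $3q$, which we call *groups*. Couple these to independent groups.

Let $\mathcal E_n$ be the event that the couplings succeed for every $j$, both ends and all four colors. Since $a\ge2$, (4) gives $P(\mathcal E_n^c)=O(\kappa_n)$. When working on $I$, we intersect the groups with $I$.

**Lemma 4.** *We have $\max_{I\in\mathcal I}\|S_I\|_\infty/|I|\to0$ in probability, even if $g$ depends on $I$. Uniformly over $I\in\mathcal I$, with $t=|I|$,*
$$E\Big[\Big(t^{-3}\int S_I^4+t^{-2}\Big|\int gS_I^3\Big|\Big)1_{\mathcal E_n}\Big]=o(\sqrt D).$$

For a symmetric matrix $A$, let $U(A)=\sum_{i,j}A_{ij}\{\langle\xi_i,\xi_j\rangle-E\langle\xi_i,\xi_j\rangle\}$.

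**Lemma 5.** *Under the hypotheses of Theorem 1, $U(w)/(n\sigma)\xrightarrow{d}N(0,1)$.*

## 4 Proof of Theorem 1

**Quadratic approximation.** We expand around $\eta_\lambda$, so that the smoothing bias cancels exactly. Put
$$\psi_i=\int K_x(f_i-f)(x)\,dx,\qquad u_I=|I|^{-1}\sum_{i\in I}(\xi_i+\psi_i).$$
The Euler equation $\int gv+\lambda J(\eta_\lambda,v)=\int fv$ gives
$$\ell_I(\eta_\lambda)-\inf\ell_I=|I|\Psi(u_I),$$
and the maximizer in $\Psi$ is $\widehat\eta_I-\eta_\lambda$. As $\ell_I(\eta_\lambda)$ is additive in $I$,
$$PLR^\tau=\tau\Psi(u_{[1,\tau]})+(n-\tau)\Psi(u_{(\tau,n]})-n\Psi(u_{[1,n]}).\tag{5}$$

By (3), $\max_i\|\psi_i\|_\infty\to0$ and $\sum_i\|\psi_i\|^2=O(\sqrt D)$. By Lemma 4, with probability tending to one, Lemma 2 applies to all $u_I$ with $I\in\mathcal I$.

Write $u_I=\bar\xi+\bar\psi$ and $t=|I|$. Then $t\|\bar\psi\|_2^2=O(\sqrt D)$, so $t\int(|\bar\psi|^3+\bar\psi^4)=o(\sqrt D)$. The mixed terms satisfy
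$$t\int|\bar\psi|\bar\xi^2\le(t\|\bar\psi\|_2^2)^{1/2}(t\|\bar\xi\|_4^4)^{1/2},\qquad2\bar\psi^2|\bar\xi|\le|\bar\psi|^3+|\bar\psi|\bar\xi^2.$$
Lemma 4 now shows that $t(|\int gu_I^3|+\|u_I\|_4^4)1_{\mathcal E_n}$ has expectation $o(\sqrt D)$, uniformly in $I$. We also have the identity
$$\frac{c^\tau(c^\tau)^\top}n=\frac{1_{[1,\tau]}1_{[1,\tau]}^\top}\tau+\frac{1_{(\tau,n]}1_{(\tau,n]}^\top}{n-\tau}-\frac{1_{[1,n]}1_{[1,n]}^\top}n.\tag{6}$$
Averaging (5) over $\tau$ and applying Markov's inequality to the averaged remainder gives
$$\frac{2\,CPLR}N=\frac1n\sum_{i,j}w_{ij}\langle\xi_i+\psi_i,\xi_j+\psi_j\rangle+o_P(\sqrt D).\tag{7}$$

**The terms of the quadratic form.** The cross term in (7) is the average over $\tau$ of
$$2\Big\langle n^{-1/2}\sum_ic_i^\tau\xi_i,\ n^{-1/2}\sum_jc_j^\tau\psi_j\Big\rangle.$$
By Lemma 3(c), each of these has second moment at most $C\log D\sum_j\|\psi_j\|^2=o(D)$.

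Let $\mu=\int K(x,x)f(x)\,dx$. Then $|E\|\xi_i\|^2-\mu|\le C+CD\|f_i-f\|_2$. Since $n^{-2}\sum_i(c_i^\tau)^4\le1/n_0$, Cauchy–Schwarz and (3) give
$$\frac1n\sum_iw_{ii}E\|\xi_i\|^2=\mu+O(1+D^{5/4}n_0^{-1/2})=\mu+o(\sqrt D).$$
For $i\ne j$ we have $E\langle\xi_i,\xi_j\rangle=\iint K\delta_{ij}$. As $\sigma\asymp\sqrt D$, we obtain
$$\frac{2\,CPLR/N-\mu}\sigma=\frac{U(w)}{n\sigma}+\theta_n^{\rm sig}+\theta_n^{\rm dep}+o_P(1).\tag{8}$$
Here $0\le\theta_n^{\rm sig}\le\sigma^{-1}\sum_i\|\psi_i\|^2=O(1)$. From $2|w_{ij}|\le w_{ii}+w_{jj}$,
$$|\theta_n^{\rm dep}|\le\sigma^{-1}\max_i\sum_{j\ne i}|E\langle\xi_i,\xi_j\rangle|\le C\Lambda(D)/\sqrt D.\tag{9}$$
This is bounded, and it tends to zero if $b_k=o(k^{-a})$.

**The plug-in constants.** Put $u=u_{[1,n]}$ and $\Delta=\widehat g-g$. Lemma 3(b) and (3) give $\|u\|_2^2=O_P(D/n)$. By Lemmas 2 and 4,
$$\|\Delta\|_\infty=o_P(1),\qquad\|\Delta\|_2^2+\|\Delta-gu\|_1=O_P(D/n).$$
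The two reproducing properties imply
$$\widehat K(x,y)=K(x,y)-\int K_x\widehat K_y\Delta.$$
Thus $\|\widehat K-K\|_2=o_P(\|K\|_2)$. Since $\widehat g/f\to1$ uniformly in probability, $\widehat\sigma/\sigma\to1$ in probability.

Iterating the identity once, and using that $\widehat K$ is a bounded operator on $L^2$,
$$\Big|\widehat K(x,x)-K(x,x)+\int K_x^2\Delta\Big|\le C\int K_x^2\Delta^2.$$
Let $F_n=n^{-1}\sum_iK_{X_i}^2$ and $F=EF_n$, so that $0\le F\le CD$. The kernel $K^2/D$ obeys the first bound of Lemma 1, which is all that the proof of Lemma 3(b) uses. Therefore $E\|F_n-F\|_2^2\le CD^3/n$. Averaging the last display over $x=X_i$ gives
$$\widehat\mu=\frac1n\sum_iK(X_i,X_i)-\int Fgu+O_P(D^2/n).$$
Equivalently,
$$\widehat\mu-\mu=\frac1n\sum_i\phi(X_i)-\int\phi f+O_P(D^2/n),\qquad\phi(x)=K(x,x)-\mathcal GF(x).$$
The function $\phi$ is nonrandom and bounded by $CD$. By $\sum b_k<\infty$ and (3), the right side is $O_P(D^{5/4}n^{-1/2}+D^2/n)=o_P(\sqrt D)$. The theorem follows from (8), (9) and Lemma 5. ∎

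## 5 Proof of Theorem 2

### 5.1 Sufficiency

Theorem 1 holds along arbitrary sequences of laws. It therefore gives sufficiency in (a), and in (b) for $p=\infty$.

Let $p<\infty$ and $b_k=O(k^{-a})$, and fix a stationary process. By (9), it suffices to prove $\sum_{k\ge1}|E\langle\xi_0,\xi_k\rangle|=o(\sqrt D)$.

The envelope $\bar K(x,y)=De^{-c|x-y|/h}$ from Lemma 1 is positive definite. With $\gamma_k=E\bar K(X_0,X_k)$, we have $|E\langle\xi_0,\xi_k\rangle|\le C(1+\gamma_k)$. For each fixed $k\ge1$,
$$\gamma_k=o(D^{1/p}).$$
To see this, split the pair density into a bounded part and a part of arbitrarily small $L^p$ norm, and apply Hölder's inequality.

Put $k_*=D^{1/2-1/p}$, which is $o(\sqrt D)$, and fix $\epsilon\in(0,1)$. By (12) below, the lags outside $\mathcal M=[\epsilon k_*,k_*/\epsilon]$ contribute at most $C\epsilon\sqrt D$. It remains to show $\sum_{k\in\mathcal M}\gamma_k=o(\sqrt D)$.

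Let $l=\lfloor\epsilon k_*/2\rfloor$, $I=(-l,0]$ and $I'=[l,k_*/\epsilon]$. Write $W(I,I')=\sum_{i\in I,j\in I'}\bar K(X_i,X_j)$. By stationarity,
$$l\sum_{k\in\mathcal M}\gamma_k\le EW(I,I').$$
Couple the two intervals to independent ones. The failure event $\mathcal B$ has probability at most $2b_l\le C_\epsilon D^{1/p-1}$, and $EW(I,I')1_{\mathcal B^c}\le Cl|I'|$.

Fix an integer $r\ge2$ and cut $I$ into at most $2l/r$ intervals $I_\nu$ of length at most $r$. Positive definiteness gives $W(I,I)\le(2l/r)\sum_\nu W(I_\nu,I_\nu)$. Hence
$$EW(I,I)1_{\mathcal B}\le4l^2\Big\{\frac{DP(\mathcal B)}r+\max_{1\le k<r}\gamma_k\Big\}\le C_\epsilon l^2D^{1/p}\{r^{-1}+o(1)\}.$$
It also gives $W(I,I')\le W(I,I)^{1/2}|I'|\sqrt D$. By Cauchy–Schwarz,
$$\sum_{k\in\mathcal M}\gamma_k\le C|I'|+C_\epsilon|I'|D^{1/p}\{r^{-1}+o(1)\}^{1/2}.$$
Since $|I'|D^{1/p}\le\sqrt D/\epsilon$ and $r$ is arbitrary, the claim follows.

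### 5.2 Necessity

Assume $\limsup k^ab_k>0$. We insert rare stretches during which the process stays in one small cube.

**Runs.** Given $n$ and an integer $L\ge2$, partition $\mathcal X$ into $\asymp D$ congruent cubes of diameter at most $c_*h$. A *run* is a vector of length $L$ generated as follows.

1. Choose a cube with probability equal to its $f$-mass.
2. Slice it along the first coordinate into $4L$ slabs of equal $f$-mass, and retain the odd or the even slabs by a fair coin.
3. Sample $L$ retained slabs without replacement, in random order. From each, independently draw a point with density proportional to $f$.

Each coordinate has density $f$. All pairs have a common density $\varphi\le CD$, supported on $\{\rho\le|x-y|\le c_*h\}$ for some $\rho>0$. Thus
$$\|\varphi\|_p\le CD^{1-1/p},\qquad\iint K\varphi\ge cD.$$

Let $Y$ be a stationary process with marginal $f$, and let $0<\pi\le1/2$. Mark each integer independently with probability $\pi/L$. At each marked $j$, write an independent run on positions $j,\dots,j+L-1$, with later runs overwriting earlier ones. The resulting process $X$ is stationary with marginal $f$, and $P(X_0\ne Y_0)\le\pi$. Moreover,
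$$\delta^X_{0k}=r_k(\varphi-f\otimes f)+r_k'\delta^Y_{0k},\qquad\beta^X(k)\le\beta^Y(k)+2\pi1\{k<L\}.\tag{10}$$
Here $r_k$ is the probability that positions $0$ and $k$ come from the same run, and $r_k'$ is the probability that both come from $Y$. The first formula follows by conditioning on the marks. For the second, resample the marks and runs starting at times $j\le0$. This changes $(X_i)_{i\ge k}$ with probability at most $2\pi1\{k<L\}$.

Clearly $r_k\le\pi1\{k<L\}$. For $k\le L/2$,
$$r_k\ge(L-k)(\pi/L)(1-\pi/L)^L\ge\pi/4.$$

**Effect on the test.** Let $Y$ be fixed and finitely dependent, with pair densities in $L^p$. Fix $\zeta>0$ and $0<M<\frac14\limsup k^ab_k$. There are arbitrarily large $L$ for which $\pi:=ML^{-a}\le b_L/4$. For each, take the largest $n$ with $\pi D_n^{1-1/p}\le\zeta$. Then $n\to\infty$ as $L\to\infty$, and boundedness of $D_{n+1}/D_n$ gives $\pi D^{1-1/p}\ge c\zeta$.

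By (10), Theorem 1 applies along this sequence of laws. Also $L=O(\sqrt D)=o(n_0)$. For $k\le n_0$, direct calculation gives
$$\frac1n\sum_{i\le n-k}c_i^\tau c_{i+k}^\tau=1-k\Big(\frac1\tau+\frac1{n-\tau}-\frac1n\Big).$$
The finitely many lags inherited from $Y$ contribute $O(D^{1/p-1/2})$ to $\theta_n^{\rm dep}$. Since $(1-1/p)(1-1/a)=1/2$, we get
$$\theta_n^{\rm dep}\ge c\pi L\sqrt D-o(1)\ge cM^{1/a}\zeta^{1-1/a}-o(1),$$
with $c$ independent of $M$, $\zeta$ and $Y$. Consequently
$$P(T_n>z_\alpha)\ge1-\Phi(z_\alpha-cM^{1/a}\zeta^{1-1/a})-o(1).\tag{11}$$
If $Y$ is i.i.d. and $\zeta$ is small, $X$ satisfies (2). This proves necessity in (a).

**A single process.** Start with an i.i.d. process $Y^0$. Obtain $Y^j$ from $Y^{j-1}$ by the construction above with parameters $M_j,\zeta_j$. Each $Y^j$ is finitely dependent. Choose $L_j$ so large that the error in (11) is below $1/j$ and, for $j\ge2$,
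$$L_j>L_{j-1},\quad n_j>n_{j-1},\quad\pi_j\le\min\Big\{\frac{\pi_{j-1}}2,\frac1{jn_{j-1}}\Big\},\quad c_*h_{n_j}<\rho_{j-1}.$$
By Borel–Cantelli, each coordinate eventually stops changing. The limit $Y^\infty$ is stationary with marginal $f$. It differs from $Y^j$ on $[1,n_j]$ with probability at most $2/j$. Its finite-dimensional laws are total variation limits, so (10) gives
$$\beta(k)\le2\sum_{j:L_j>k}\pi_j\le b_k,\qquad\delta_{0k}=\sum_jr_{jk}(\varphi_j-f\otimes f),\quad0\le r_{jk}\le\pi_j.$$
In particular $\|\delta_{0k}\|_p\le C\sum_j\zeta_j$.

If $k^ab_k$ is unbounded, take $\zeta_j=2^{-j}B/C$, and choose $M_j$ with $M_j^{1/a}\zeta_j^{1-1/a}\to\infty$. Then (11) proves (c), and hence necessity in (b) for $p<\infty$.

For $p=\infty$, the supports of the $\varphi_j$ are disjoint and $\sum\pi_j\le2\zeta_1$. Thus $\|\delta_{0k}\|_\infty\le C\sup_j\zeta_j$, and we may keep $M_j$ and $\zeta_j$ constant. By (11), the upper limit of the rejection probability exceeds $\alpha$. This completes (b). ∎

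## 6 Proof of Theorem 3

For $I\in\mathcal I$, the average density $\bar f_I$ lies in the compact segment joining $f_-$ and $f_+$. Expand $\ell_I$ around the population minimizer for $\bar f_I$, so that $u_I=S_I/|I|$. Lemmas 2 and 4 give
$$\max_{I\in\mathcal I}\|\widehat\eta_I-\log\bar f_I\|_\infty=o_P(1).$$
Take smooth functions $\eta^\circ$ forming a finite sup-norm net for the logarithms of that segment. Optimality gives $\lambda J(\widehat\eta_I)\le\lambda J(\eta^\circ)+C\|\widehat\eta_I-\eta^\circ\|_\infty$. The net can be arbitrarily fine, so $\max_I\lambda J(\widehat\eta_I)=o_P(1)$.

For $\tau>\tau_0$, use the two fits at $\tau$ as competitors at $\tau_0$. This gives
$$\mathcal L(\tau)-\mathcal L(\tau_0)\ge\sum_{\tau_0<i\le\tau}\{\phi_{\tau_0/\tau}(X_i)-e_n\},\qquad\phi_y=\log\frac{f_+}{yf_-+(1-y)f_+},$$
where $e_n=o_P(1)$ does not depend on $\tau$. For $y\in[\vartheta/2,1]$, the functions $\phi_y$ are uniformly bounded and Lipschitz in $y$, and $\int\phi_yf_+\ge c>0$.

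The proof of Lemma 3(d) also applies to bounded centered real variables. It shows that an average of $k$ consecutive values $\phi_y(X_i)$ deviates from its mean by more than $c/4$ with probability at most $C/k^2$. Sum this over a finite grid of $y$ and over $k\ge M$ to get
$$P(\widehat\tau\ge\tau_0+M)\le C/M+o(1).$$
The other side is symmetric. ∎

## 7 Proofs for the Lemmas

### 7.1 Proof for Lemmas 1 and 2

*Lemma 1.* On the unit cube, $\|v\|_{H^m}^2\le C\{\|v\|_2^2+J(v)\}$, and $H^m$ embeds in $C^{0,1/2}$. Rescale these facts to cubes of side $h$ and cover $\mathcal X$ with bounded overlap. This gives
$$\sum_{|\nu|\le m}h^{2|\nu|}\|\partial^\nu v\|_2^2\le C\|v\|^2,\qquad\|v\|_\infty\le C\sqrt D\|v\|,$$
$$|v(x)-v(x')|\le C\sqrt D(|x-x'|/h)^{1/2}\|v\|.$$
Thus $\|K_y\|\le C\sqrt D$, and the Hölder bound follows. A bump of width $h$ shows $K(x,x)=\sup_vv(x)^2/\|v\|^2\ge cD$. The Hölder bound extends this to $|x-y|\le c_*h$.

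For the decay we use exponential weights, as in Davies [1995]. Let $\mathbf n$ be a unit vector, $\phi(z)=\epsilon\,\mathbf n\cdot(z-y)/h$, and $v=e^\phi K_y$. Leibniz's rule and the first inequality above give
$$v(y)=\langle K_y,e^\phi v\rangle=\langle e^{-\phi}v,e^\phi v\rangle\ge(1-C\epsilon)\|v\|^2.$$
For a small fixed $\epsilon$, it follows that $\|v\|\le C\sqrt D$, and hence $|v(x)|\le CD$. Choose $\mathbf n$ in the direction of $x-y$. ∎

*Lemma 2.* Like Xing et al., we use a contraction, here in the sup norm. For small $\|u\|_\infty$, the map $v\mapsto u-\mathcal G(e^v-1-v)$ is a contraction of $\{\|v\|_\infty\le2\|u\|_\infty\}$ into itself. Its fixed point lies in $\mathcal H$. It is a critical point of the strictly concave functional defining $\Psi$, and so is the unique maximizer.

The inequality $\|v-u\|_r\le C\|v^2\|_r$ gives the two norm bounds. Also $\|v-u\|\le C\|u\|_4^2$. The expansion follows from
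$$\Psi(u)=\tfrac12\|u\|^2-\tfrac12\|v-u\|^2-\tfrac16\int gv^3+O(\|v\|_4^4)$$
and $\int|v^3-u^3|\le C\|v-u\|_2\|u\|_4^2$.

For the last assertion, choose a smooth $\eta^\circ$ with $\|\eta^\circ-\log f\|_\infty\le\epsilon$, and take $g=e^{\eta^\circ}$. The population problem at $\eta^\circ+v$ is the problem defining $\Psi(u)$, with
$$u(x)=\int K_x(f-g)-\lambda J(\eta^\circ,K_x).$$
Since $\int K_xg=\langle K_x,1\rangle=1$,
$$\lambda J(\eta^\circ,K_x)=\int K(x,y)g(y)\{\eta^\circ(x)-\eta^\circ(y)\}\,dy=O(h).$$
Hence $\eta_\lambda$ exists and $\|\eta_\lambda-\log f\|_\infty\le C\epsilon+O(h)$, with $C$ independent of $\epsilon$. For a compact set of densities, finitely many $\eta^\circ$ suffice. ∎

### 7.2 Proof for Lemma 3

If a kernel $H$ satisfies $|H|\le CD$ and $\iint|H|\le C$, then Hölder's inequality and $\|\delta_{ij}\|_1\le2b_{|i-j|}$ give
$$\Big|\iint H\delta_{ij}\Big|\le C\min(D^{1/p},Db_{|i-j|}).\tag{12}$$

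(a) Take $H=K$. To bound $\Lambda$, split its sum at $k_0=\epsilon x^{1/2-1/p}$. As $(a-1)(1/2-1/p)=1/2$, for large $x$,
$$\Lambda(x)\le\sqrt x\,\Big\{\epsilon+C\epsilon^{1-a}\sup_{k>k_0}k^ab_k\Big\}.$$

(b) Apply (12) to $H=K_x\otimes K_x$, with $D^2$ in place of $D$. This gives $ES_I(x)^2\le C|I|\{D+\Lambda(D^2)\}$.

(c) The bounds on $V_{ii}$ follow from $\operatorname{Var}v(X_i)\le C\|v\|^2$ and $\operatorname{tr}V_{ii}\le CD$. For $k=|i-j|\ge1$, we have $V_{ij}=\iint K_x\otimes K_y\,\delta_{ij}(x,y)\,dx\,dy$. The map $\phi\mapsto\int K_x\phi(x)\,dx$ is bounded from $L^2$ to $\mathcal H$, and so is its tensor square. Hence
$$\|V_{ij}\|_{\rm HS}\le C\min(\|\delta_{ij}\|_2,Db_k).$$
Interpolation gives $\|\delta_{ij}\|_2\le\|\delta_{ij}\|_1^{1/a}B^{1-1/a}\le C/k$. Now sum $\min(1/k,D/k^2)$ over $k$.

(d) Order the four indices, call the successive gaps $k_1,k_2,k_3$, and set $b_0=1$. The integrand is bounded by $CD^2$ and is centered in each variable.

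Decoupling across the largest gap costs $CD^2b_{\max(k_1,k_2,k_3)}$. If that gap is an outer one, the decoupled expectation is zero. If it is the middle one, centering lets us replace the law of each pair by its difference from the product law. The decoupled expectation is then at most $CD^2b_{k_1}b_{k_3}$ in absolute value. The total is at most
$$CD^2\Big\{l\sum_{k\le l}(k+1)^2b_k+l^2\Big(\sum_kb_k\Big)^2\Big\}\le Cl^2D^2.$$

(e) Apply (12) to $H(x,y)=\int|K_xK_y|$. For $i\ne j$ this gives
$$E\int|\xi_i\xi_j|\le C+C\min(D^{1/p},Db_{|i-j|}),$$
while $E\int\xi_i^2\le CD$. In each ordered triple of indices, bound the middle factor by $CD$. The total is at most $CDl\{D+l^2+l\Lambda(D)\}\le Cl^3D$. ∎

### 7.3 Proof for Lemmas 4 and 5

*Lemma 4.* Write $S_I$ as the sum of its four color classes. A fourth-order finite difference of a cubic vanishes, so $S_I^3$ is a signed sum of fourteen cubes, each involving at most three colors. For the sup norm and the fourth power, use the triangle inequality.

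It thus suffices to treat a sum omitting at least one color. On $\mathcal E_n$ it equals $S=\sum_rZ_r$, where the $Z_r$ are independent and centered, one for each group. We have $\|Z_r\|_\infty\le CqD$. By Lemma 3(b), Lemma 3(e) and (4),
$$\sum_rEZ_r(x)^2\le CtD,\qquad\sum_rE\int|Z_r|^3\le Ctq^2D=o(t^2\sqrt D).\tag{13}$$

For each fixed $\epsilon>0$ and large $n$, Bennett's inequality gives
$$P(|S(x)|>\epsilon t)\le2\{C/(\epsilon q)\}^{c\epsilon t/(qD)}.$$
By (4), $q\ge t^{1/3}$ and the exponent tends to infinity uniformly. The bound is therefore eventually below any fixed negative power of $t$. By Lemma 1, a net of $O_\epsilon(D^{1+2d})$ points approximates $\|S\|_\infty$ within $\epsilon t$. A union bound over the net and over $t\ge n_0$ proves the first assertion.

Next, (13) gives
$$E\int\Big(\sum_rZ_r^2\Big)^2\le Ct^2D^2+CqD\cdot o(t^2\sqrt D)=o(t^3\sqrt D).\tag{14}$$
For any subsum $S'$ of $S$, $E\int S'^4$ is at most three times the left side. This settles the fourth power. Finally,
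$$\int gS^3=\sum_r\int gZ_r^3+3\sum_r\int gZ_r\Big(\sum_{r'<r}Z_{r'}\Big)^2+3\sum_r\int gZ_r\sum_{r'>r}Z_{r'}^2.$$
The first sum is controlled by (13). The other two are sums of forward and backward martingale differences. For nonrandom $\phi$, Lemma 3(c) gives
$$E\Big(\int g\phi Z_r\Big)^2=E\langle\mathcal G\phi,Z_r\rangle^2\le Cq\log D\,\|\phi\|_2^2.$$
By conditioning and (14), each of these two sums has second moment at most $Ct\log D\cdot o(t^3\sqrt D)=o(t^4D)$. ∎

*Lemma 5.* We first show that, uniformly over $I\in\mathcal I$ and symmetric $A$ supported on $I\times I$ with $|A_{ij}|\le1$,
$$E|U(A)|1_{\mathcal E_n}\le C\sqrt D\|A\|_F+o(t\sqrt D).\tag{15}$$

Assign each pair $(i,j)$ to the first color used by neither index. This splits $A$ into four matrices, each vanishing on the rows and columns of one color. Consider one of them, and pass to independent groups $I_r$. These have length at most $l=3q$, and $lD=o(t)$. The form has three parts.

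The centered within-group terms are independent. By Lemma 3(d), their total variance is at most $CtlD^2=o(t^2D)$.

The original expectations of the between-group terms total at most $CtD\sum_{k>q}b_k\le CtD/q=o(t\sqrt D)$ in absolute value.

The remaining part is $2\sum_{r<r'}H_{rr'}$, where $H_{rr'}=\sum_{i\in I_r,j\in I_{r'}}A_{ij}\langle\xi_i,\xi_j\rangle$. These terms are orthogonal, and
$$EH_{rr'}^2=\sum A_{ij}A_{i'j'}\langle V_{ii'},V_{jj'}\rangle_{\rm HS}=(1+o(1))s^2\sum_{i\in I_r,j\in I_{r'}}A_{ij}^2.\tag{16}$$
Indeed, $\langle V_{ii},V_{jj}\rangle_{\rm HS}=\iint K^2f_i\otimes f_j+O(1)=(1+o(1))s^2$. By Lemma 3(c) and $2|A_{ij}A_{i'j'}|\le A_{ij}^2+A_{i'j'}^2$, the other terms contribute $O(\sqrt D\log D)\sum A_{ij}^2$. This proves (15).

Now take $t=n$ and delete only every $\lceil1/\kappa_n\rceil$th block. The new groups have length at most $l=\lceil1/\kappa_n\rceil q$, and still $lD=o(n)$. They too can be coupled to independent groups with probability tending to one.

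Fix a small $\epsilon>0$. Modify the sum defining $w$ in two ways, and call the result $\widetilde w$. First, omit the splits outside $[\epsilon n,(1-\epsilon)n]$. Second, set each remaining $c^\tau$ to zero on the deleted blocks and on the group containing $\tau$, if there is one.

The first operation removes an $O(\epsilon)$ fraction of the splits. By (6) and (15), every split satisfies $E|U(c^\tau(c^\tau)^\top)|1_{\mathcal E_n}\le Cn\sqrt D$. The second operation changes the matrix by $o(n)$ in Frobenius norm and by at most $1/\epsilon$ in each entry. Hence
$$\|w-\widetilde w\|_F\le\{C\epsilon+o(1)\}n,\qquad E|U(w-\widetilde w)|1_{\mathcal E_n}\le\{C\epsilon+o(1)\}n\sqrt D.\tag{17}$$

The three-part decomposition applies to the new groups. It gives $U(\widetilde w)=2\sum_{r<r'}H_{rr'}+o_P(n\sqrt D)$. By (16), the main term has variance $(2+o(1))s^2\|\widetilde w\|_F^2\asymp n^2D$.

The matrix $\widetilde w$ is constant on each $I_r\times I_{r'}$. So $H_{rr'}$ is a bounded multiple of $\langle Z_r,Z_{r'}\rangle$, where now $Z_r=S_{I_r}$. By Lemma 3, $Z_r$ and its covariance operator $\Sigma_r$ satisfy
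$$E\|Z_r\|^4\le Cl^2D^2,\qquad\|\Sigma_r\|_{\rm op}\le Cl\log D,\qquad\|\Sigma_r\|_{\rm HS}\le Cl\sqrt D.$$

We apply Proposition 3.2 of de Jong [1987]. It concerns a sum of pair functions $H_{rr'}$ of independent variables, each having zero conditional mean given either argument. The standardized sum converges to $N(0,1)$ if the three sums below, over distinct indices, are of smaller order than its squared variance. There are $O(n/l)$ groups, so
$$\begin{aligned}
\sum EH_{r_1r_2}^4&\le C_\epsilon(n/l)^2l^4D^4,\\
\sum EH_{r_1r_2}^2H_{r_1r_3}^2&\le C_\epsilon(n/l)^3l^4D^2\log^2D,\\
\sum|EH_{r_1r_2}H_{r_2r_3}H_{r_3r_4}H_{r_4r_1}|&\le C_\epsilon(n/l)^4l^4D\log^2D.
\end{aligned}$$
For the second line, condition on $Z_{r_1}$. In the third, each expectation is a bounded multiple of $\operatorname{tr}(\Sigma_{r_1}\Sigma_{r_2}\Sigma_{r_3}\Sigma_{r_4})$.

All three bounds are $o(n^4D^2)$, because $lD=o(n)$ and $D\to\infty$. Thus $U(\widetilde w)/(\sqrt2s\|\widetilde w\|_F)\xrightarrow{d}N(0,1)$. Letting $\epsilon\to0$ in (17) completes the proof. ∎
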